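# Optimal fully sub-sampled Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many iterations are needed to minimize a strongly convex finite sum when each iteration evaluates $b$ component gradients and $s$ uniformly sampled component Hessians. The smoothness assumptions are those of Roosta-Khorasani and Mahoney, so only the average of the components has a Lipschitz Hessian. We give a globally convergent method for all $b$ and $s$, and a lower bound for randomized methods that matches it up to logarithmic factors whenever $s\le b$ and the number of components is at least their condition number. The whole run uses only as many component gradients as polylogarithmically many full gradients, yet it can attain the best iteration count possible with exact gradients.

**Keywords** Newton-type methods · Sub-sampling · Acceleration · Oracle complexity

**Mathematics Subject Classification** 49M15 · 90C25 · 90C60

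## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathcal C}\ F(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

in which $\mathcal C\subseteq\mathbb R^p$ is closed and convex, each $f_i$ is smooth and convex, and $F$ is $\gamma$-strongly convex with an $L$-Lipschitz Hessian. Sub-sampled Newton methods replace the derivatives of $F$ by averages over random components.

Let $\kappa$ be the condition number of $F$, and let $\kappa_1\ge\kappa$ be the largest component curvature divided by $\gamma$. Roosta-Khorasani and Mahoney [21, Theorem 14] proved that, for $\mathcal C=\mathbb R^p$, a method that sub-samples both derivatives reaches a problem-independent linear rate after $\tilde O(\kappa\kappa_1)$ iterations. It samples $\tilde O(\kappa_1^2)$ Hessians per iteration, and its gradient sample grows geometrically from the start.

Here both sample sizes are arbitrary. Let $R$ bound the initial distance to the solution, let $G$ bound the component gradients at the solution, and put $\chi=LR/\gamma$. Define

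$$W=\kappa_1+\min\Big\{n,\frac{G^2}{\gamma\varepsilon}\Big\},\qquad D=1+\chi^{2/7}+\Big(\frac{\kappa_1}{s}\Big)^{1/3}+\chi^{2/9}\Big(\frac{\kappa_1}{s}\Big)^{1/9}.\tag{2}$$

We show that, for $n\ge\kappa_1$ and $s\le b$, the optimal number of iterations to reach a small accuracy $\varepsilon$ is

$$\tilde\Theta\Big(\frac Wb+\min\{\sqrt\kappa,\,D\}\Big).\tag{3}$$

Sections 1.1–1.5 give the model, earlier work, contributions, notation and assumptions. Section 2 contains the sampling estimates. Global and local convergence are treated in Sects. 3.1 and 3.2 and combined in Sect. 3.3. The lower bound is in Sect. 3.4, and Sect. 4 discusses limitations.

### 1.1 Framework

In each iteration, a *$(b,s)$-method* may evaluate

- the gradients of at most $b$ components of its choice, and
- the Hessians of at most $s$ components, drawn uniformly and independently of the past.

Evaluations may be at different points, but all are requested before any answer of that iteration is seen. The method may be randomized. Computation that does not access the components is not counted. Exact gradients correspond to $b=n$. The basic example is the sub-sampled Newton step

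$$x_{k+1}=\arg\min_{x\in\mathcal C}\Big\{\langle g_k,x-x_k\rangle+\tfrac12(x-x_k)^TH(x_k)(x-x_k)\Big\},\tag{4}$$

where $g_k$ and $H(x_k)$ estimate the gradient and the Hessian. We seek a method with three properties.

**(R.1)** It converges from any feasible point for every $b,s\ge1$, without evaluating $F$.

**(R.2)** Its numbers of iterations and of component gradients are simultaneously optimal.

**(R.3)** With larger samples, it passes to a problem-independent local rate.

### 1.2 Related work

Ye, Luo and Zhang [25] reduced the local Hessian sample to $\tilde O(\kappa_1)$ by measuring errors in the Hessian norm. With exact gradients, Hessian averaging gives superlinear convergence at a fixed sample size [17]. Jiang, Dereziński and Mokhtari [10] reduced the dependence of its transition time on $\kappa$ from quadratic to linear. Variance-reduced Newton methods [6, 9] have local guarantees with large gradient batches. The accelerated finite-sum methods [23, 26] assume individual or average Lipschitz continuity of the component Hessians, which is unavailable here. Jin et al. [11] trade full gradients against samples that are stored and reused, whereas we charge for every evaluation.

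The closest results are from 2026. Chen et al. [5] obtained optimal acceleration with inexact Hessians, and Agafonov et al. [1] did so with stochastic gradients as well. Their bounds are optimal for a prescribed error in each Hessian estimate, but not for a prescribed number of samples.

Zhang, Chen, Liu and Zhang [27] allow exact gradients and one exact Hessian every $m$ iterations. They prove the complexity $\tilde\Theta(m+m^{1/7}\varepsilon^{-2/7})$ for convex functions, with a lower bound for deterministic sequential methods. We use two of their ideas: controlling curvature by combining rescaled copies of the objective, and grouping a hard chain into blocks. With exact derivatives, the exponent $2/7$ is known to be optimal [4, 13, 16], also for randomized parallel methods [7].

### 1.3 Contributions

Theorem 1 proves the upper bound in (3) for all $n,b,s$ and every closed convex $\mathcal C$. Theorem 4 proves the lower bound. Theorem 3 is the resulting improvement of [21, Theorem 14].

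**Table 1** Iteration bounds for $n\ge\kappa_1$, without logarithmic factors. The third and fourth rows are our translations of the cited results to (1), using restarts.

| Method | Gradients per iteration | Hessians per iteration | Iterations |
|---|---|---|---|
| [21, Theorem 14] | growing geometrically | $\kappa_1^2$ | $\kappa\kappa_1$ |
| Katyusha [2] | $b\le n$ | $0$ | $n/b+\sqrt\kappa$ |
| [1, 5], without gradient noise | $n$ | $s$ | $1+\chi^{2/7}+(\kappa\kappa_1/s)^{1/4}+(\kappa_1/s)^{1/2}$ |
| [27] | $n$ | $s\le n$ | $n/s+(n/s)^{1/7}\chi^{2/7}$ |
| Theorems 1 and 4 | $b$ | $s$ | $W/b+\min\{\sqrt\kappa,D\}$ |

For example, let $s=1$, $\kappa_1=\kappa$ and $\chi=\kappa^{3/2}$. The best earlier entry is $\kappa^{1/2}$. The optimal count is $\kappa^{4/9}$, and about $n/\kappa^{4/9}$ gradients per iteration attain it. For $\chi\le\kappa$, the optimal count is $\kappa^{1/3}$.

With exact gradients, one could anticipate $D$ by inserting a sampled Hessian into [27]. The difficulty in the upper bound is to retain $D$ with only $\tilde O(W)$ component gradients in total. The difficulty in the lower bound is that parallel random gradient queries can recover a low-rank Hessian by finite differences, so a new hard instance is needed.

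### 1.4 Notation

Norms are Euclidean or spectral, and $\|x\|_P^2=x^TPx$. The convex indicator of a set $\mathcal Q$ is $\iota_{\mathcal Q}$. We write

$$V_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle,\qquad \mathsf d(x,z)^2=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(z)\|^2 .$$

The function $\mathsf d$ satisfies the triangle inequality. The variance of a random vector $X$ is $\mathbb E\|X-\mathbb EX\|^2$. The letter $C$ denotes sufficiently large absolute constants, and $\tilde O$ hides polylogarithmic factors.

### 1.5 Assumptions

Each $f_i$ is twice differentiable, and for all $x,z\in\mathbb R^p$,

$$0\preceq\nabla^2f_i(x)\preceq K_1I,\qquad \gamma I\preceq\nabla^2F(x)\preceq KI,\qquad \|\nabla^2F(x)-\nabla^2F(z)\|\le L\|x-z\|,\tag{5}$$

where $0<\gamma\le K\le K_1$ and $L>0$. Thus $\kappa=K/\gamma$ and $\kappa_1=K_1/\gamma$.

Let $x^\star$ solve (1), with value $F^\star$. It may lie on the boundary of $\mathcal C$. We are given $x^{(0)}\in\mathcal C$, the constants in (5), and bounds

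$$\|x^{(0)}-x^\star\|\le R,\qquad \max_i\|\nabla f_i(x^\star)\|\le G.\tag{6}$$

On $\mathcal C_0=\{x\in\mathcal C:\|x-x^{(0)}\|\le R\}$ we then have $F-F^\star\le\Delta_0:=2GR+2KR^2$.

## 2 Sub-sampling

Our algorithms sample uniformly with replacement. Throughout, $\ell\ge1$ is a confidence parameter.

### 2.1 Sub-sampling Hessians

Let $H(x)$ be the average of $S$ sampled component Hessians at $x$.

**Lemma 1** (Regularized spectral approximation) *Let $\omega\ge0$, $0<\theta\le1/2$ and $A=\nabla^2F(x)+\omega I$. If*

$$S\ge3\theta^{-2}(\ell+\ln 2p)\,\frac{K_1+\omega}{\gamma+\omega},$$

*then $(1-\theta)A\preceq H(x)+\omega I\preceq(1+\theta)A$ with probability at least $1-e^{-\ell}$.*

*Proof* The matrices $A^{-1/2}(\nabla^2f_i(x)+\omega I)A^{-1/2}$ are positive semidefinite, with mean $I$ and norm at most $a=(K_1+\omega)/(\gamma+\omega)$. By the matrix Chernoff bound [22, Theorem 1.1], an average of $S$ independent copies differs from $I$ by more than $\theta$ with probability at most $2p\exp(-S\theta^2/(3a))$. □

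### 2.2 Sub-sampling gradients

Averaging [18, Theorem 2.1.5] over the components gives

$$\mathsf d(x,z)^2\le2K_1V_F(x,z).\tag{7}$$

If $\psi$ is proper, closed and convex, and $z^\star$ minimizes $\Phi=F+\psi$, then $-\nabla F(z^\star)\in\partial\psi(z^\star)$. Hence

$$V_F(x,z^\star)\le\Phi(x)-\Phi(z^\star).\tag{8}$$

The *robust mean* of a sample is the geometric median of the means of $\Theta(\ell)$ equal groups. It does not use the variance.

**Lemma 2** (Robust mean, Minsker [15]) *With probability at least $1-e^{-\ell}$, the robust mean of $B\ge C\ell$ independent copies of a vector of variance $\sigma^2$ lies within $O(\sigma\sqrt{\ell/B})$ of its expectation.*

Accelerated steps need unbiased estimates, so for those we use ordinary means.

**Lemma 3** (Accumulated noise) *Suppose that, given the past, each of $\xi_0,\dots,\xi_{N-1}$ is the average of $B$ independent centered vectors with variance at most $\sigma^2$ and norm at most $\bar\sigma$. Let $u_j$ be determined by the past, with $\|u_j\|\le1$. If $\ell\ge\ln(eN)$ and $NB\ge C\ell^3(\sigma^2/\zeta^2+\bar\sigma/\zeta)$, then with probability at least $1-e^{-\ell}$,*

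$$\max_{k\le N}\sum_{j<k}\langle\xi_j,u_j\rangle\le N\zeta,\qquad \sum_{j<N}\|\xi_j\|^2\le N^2\zeta^2.$$

*Proof* Apply Freedman's inequality [8] to the $NB$ individual terms. The first bound fails with probability at most $\exp(-NB\zeta^2/(2\sigma^2+2\bar\sigma\zeta/3))\le e^{-3\ell}$.

Bernstein's inequality in Hilbert space [20] gives $\Pr(\|\xi_j\|>t)\le2\exp(-Bt^2/(2\sigma^2+2\bar\sigma t))$. So, except with probability $e^{-3\ell}$, all $\|\xi_j\|^2$ are at most some $Y=O(\ell^2(\sigma^2/B+\bar\sigma^2/B^2))$.

For $Z_j=\min\{\|\xi_j\|^2/Y,1\}$, the conditional mean of $e^{Z_j}$ is at most $\exp(2\sigma^2/(BY))$. By Markov's inequality, $Y\sum_jZ_j\le2N\sigma^2/B+3\ell Y$ except with probability $e^{-3\ell}$. The right side is at most $N^2\zeta^2$. □

In our applications, the moment bounds hold while the iterates remain in a sublevel set. We apply Lemma 3 with the noise set to zero from the first exit onward, and then show that its conclusion excludes an exit.

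## 3 Convergence results

### 3.1 Global convergence

Fix $\varepsilon>0$ and $\delta\in(0,1)$. In this subsection,

$$\omega=\gamma D^2,\qquad \ell=C\ln\big(2p\kappa_1(1+\chi)(1+\Delta_0/\varepsilon)/\delta\big).$$

A *Hessian sample* has the size $S=O(\ell(1+\kappa_1/D^2))$ given by Lemma 1 with $\theta=1/2$. It takes $\lceil S/s\rceil$ iterations to collect. A *batch* is a set of gradient evaluations requested together. A batch of size $B$ takes at most $1+B/b$ iterations.

#### 3.1.1 Two structural lemmas

Both loops of our method use the following variant of accelerated stochastic approximation [14]. Let $f$ be convex and differentiable, and let $h$ be proper, closed and convex. Fix $P\succ0$, an integer $m\ge1$ and $x_0=v_0\in\operatorname{dom}h$. At step $k$, set

$$\begin{aligned}
y_k&=x_k+\frac{v_k-x_k}{m+k+1},\\
v_{k+1}&=\arg\min_v\Big\{\langle g_k,v\rangle+h(v)+\frac1m\|v-v_k\|_P^2\Big\},\\
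u_k&=x_k+\frac{v_{k+1}-x_k}{m+k+1},
\end{aligned}\tag{9}$$

where $g_k=\nabla f(q_k)+\xi_k$. The points $q_k$ and $x_{k+1}$ remain to be chosen. The *explicit form* takes $q_k=y_k$ and $x_{k+1}=u_k$.

**Lemma 4** (Structural Lemma A) *Let $\Psi=f+h$. Suppose that for all $j<k$,*

$$\Psi(x_{j+1})\le f(q_j)+\langle\nabla f(q_j),u_j-q_j\rangle+h(u_j)+\tfrac12\|u_j-y_j\|_P^2+e_j.\tag{10}$$

*Then for every $z\in\operatorname{dom}h$,*

$$\begin{aligned}(m+k)(\Psi(x_k)-\Psi(z))\le{}&m(\Psi(x_0)-\Psi(z))+\frac{\|x_0-z\|_P^2}{m}\\&+\sum_{j<k}\Big[\langle\xi_j,z-v_j\rangle+\frac m2\|\xi_j\|_{P^{-1}}^2+(m+j+1)e_j\Big].\end{aligned}$$

*In the explicit form, (10) holds with $e_j=0$ if $\nabla^2f\preceq P$ on $[y_j,u_j]$.*

*Proof* Put $A=m+j+1$ and $l(v)=f(q_j)+\langle\nabla f(q_j),v-q_j\rangle+h(v)$. Since $l$ is convex and $l\le\Psi$, (10) gives

$$A\Psi(x_{j+1})\le(A-1)\Psi(x_j)+l(v_{j+1})+\frac{\|v_{j+1}-v_j\|_P^2}{2m}+Ae_j.$$

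The optimality of $v_{j+1}$ gives

$$l(v_{j+1})\le\Psi(z)+\langle\xi_j,z-v_{j+1}\rangle+\frac{\|z-v_j\|_P^2-\|z-v_{j+1}\|_P^2-\|v_{j+1}-v_j\|_P^2}{m}.$$

Use $\langle\xi_j,v_j-v_{j+1}\rangle\le\frac m2\|\xi_j\|_{P^{-1}}^2+\frac1{2m}\|v_{j+1}-v_j\|_P^2$ and sum over $j$. The last claim follows from Taylor's formula. □

We next construct a surrogate whose curvature is controlled by a single Hessian. Let $\Phi=F+\psi$, with $\psi$ proper, closed and convex, have minimizer $z^\star$ and minimum $\Phi^\star$. Fix $x\in\operatorname{dom}\psi$. Let $t$ have density $3(1-t)^2$ on $[0,1]$, so that $\mathbb Et=1/4$. Define

$$z^t=x+t(z-x),\qquad \bar F(z)=\mathbb EF(z^t),\qquad \Psi(z)=\bar F(z)+\tfrac14\psi(z)+\tfrac34\psi(x).$$

By convexity,

$$\Phi(z^{1/4})\le\mathbb E\Phi(z^t)\le\Psi(z)\le\tfrac34\Phi(x)+\tfrac14\Phi(z).\tag{11}$$

The next lemma adapts [27, Lemmas 4.5 and 4.6], where a finite sum of extrapolations is used. Random contractions preserve feasibility and can be sampled together with the component index.

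**Lemma 5** (Structural Lemma B) *Suppose $\Phi(x)-\Phi^\star\le\Delta$. Put $\tau=(L^2\Delta)^{1/3}$ and $H_0=\nabla^2F(x)$.*

*(i) If $\Psi(z)\le\Phi^\star+2\Delta$, then $\nabla^2\bar F(z)\preceq\frac12H_0+19\tau I$.*

*(ii) We have $\|z^\star-x\|_{H_0}^2\le6\Delta+2\tau\|z^\star-x\|^2$.*

*Proof* (i) Fix $t\in(0,1)$ and put $\varsigma=1-t$. The interval $[1-\varsigma/2,1]$ has probability $\varsigma^3/8$. By (11), it contains a point $t'$ with $\Phi(z^{t'})-\Phi^\star\le16\Delta/\varsigma^3$.

Write $z^t=\theta x+(1-\theta)z^{t'}$, where $\theta=1-t/t'\ge\varsigma/2$. Since $\psi$ is convex,

$$\theta F(x)+(1-\theta)F(z^{t'})-F(z^t)\le\theta\Phi(x)+(1-\theta)\Phi(z^{t'})-\Phi(z^t)\le16\Delta/\varsigma^3.$$

For every $u$, we also have $F(z^t\pm u)\le\theta F(x\pm u/\theta)+(1-\theta)F(z^{t'})$. Add these two inequalities, and apply

$$|F(y+v)+F(y-v)-2F(y)-v^T\nabla^2F(y)v|\le L\|v\|^3/3$$

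at $z^t$ and at $x$. The result is

$$u^T\nabla^2F(z^t)u\le\frac2\varsigma u^TH_0u+\frac{5L\|u\|^3}{3\varsigma^2}+\frac{32\Delta}{\varsigma^3}.$$

Taking $\|u\|=3(\Delta/(L\varsigma))^{1/3}$ gives $\nabla^2F(z^t)\preceq2\varsigma^{-1}H_0+9\tau\varsigma^{-7/3}I$. The claim follows from $\nabla^2\bar F(z)=\mathbb E[t^2\nabla^2F(z^t)]$, because $\mathbb E[t^2\varsigma^{-1}]=1/4$ and $\mathbb E[t^2\varsigma^{-7/3}]=81/40$.

(ii) Let $r=\|z^\star-x\|>0$, $\alpha=\|z^\star-x\|_{H_0}^2/r^2$ and $r'=\min\{r,\alpha/L\}$. By (8) and Taylor's formula,

$$\Delta\ge V_F(x,z^\star)\ge\int_0^{r'}u(\alpha-Lu)\,du\ge\alpha r'^2/6.$$

Thus either $\alpha r^2\le6\Delta$, or $\alpha^3\le6L^2\Delta$ and hence $\alpha\le2\tau$. □

#### 3.1.2 Progress from one Hessian sample

> **Algorithm 1** Contracted sub-sampled Newton steps
>
> **Input:** $\psi$, a point $x\in\operatorname{dom}\psi$, a gap bound $\Delta$, a radius $a$, and an estimate $\hat g$ of $\nabla F(x)$.
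>
> 1. Set $\tau=(L^2\Delta)^{1/3}$, $\beta=\omega+20\tau+\Delta/a^2$ and $m=\lceil8a\sqrt{\beta/\Delta}\rceil$.
> 2. Draw a Hessian sample at $x$. Set $P=H(x)+\beta I$ and $\mathcal E=\{z:\|z-x\|_P\le4a\sqrt\beta\}$.
> 3. From $x_0=x$, run $N=15m$ explicit steps of (9) with $f=\bar F$ and $h=\frac14\psi+\frac34\psi(x)+\iota_{\mathcal E}$. For $g_k$, average $\frac14\hat g+t(\nabla f_i(y_k^t)-\nabla f_i(x))$ over $\lceil C\ell^3K_1a^2/(m\Delta)\rceil$ independent pairs $(i,t)$.
> 4. Return $x^+=x+(x_N-x)/4$.

For any input, the output lies in $\operatorname{dom}\psi$. The algorithm uses one Hessian sample, $15m$ batches and $\tilde O(m+K_1a^2/\Delta)$ component gradients, where

$$m=O\Big(1+(La^3/\Delta)^{1/3}+\sqrt{\omega a^2/\Delta}\Big).\tag{12}$$

**Lemma 6** (Contraction of Algorithm 1) *Suppose that $\ell\ge\ln(eN)$ and*

$$\Phi(x)-\Phi^\star\le\Delta,\qquad\|x-z^\star\|\le a,\qquad\|\hat g-\nabla F(x)\|\le\Delta/(100a).$$

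*Then $\Phi(x^+)-\Phi^\star\le7\Delta/8$ with probability at least $1-2e^{-\ell}$.*

*Proof* We always have $P\succeq\beta I$. On the event of Lemma 1, $P\succeq\frac12H_0+20\tau I$, and Lemma 5(ii) gives

$$\|z^\star-x\|_P^2\le10\Delta+23\tau a^2+\tfrac32\omega a^2\le10\beta a^2.$$

In particular, $z^\star\in\mathcal E$.

Suppose $\Psi(x_k)\le\Phi^\star+2\Delta$. Both $y_k$ and $u_k$ are within $P$-distance $8a\sqrt\beta/m\le\sqrt\Delta$ of $x_k$. Their Euclidean distance from $x_k$ is therefore at most $\sqrt{\Delta/\tau}=\tau/L$. Since $\nabla^2\bar F$ is $L$-Lipschitz, Lemma 5(i) shows that $\nabla^2\bar F\preceq P$ on the convex hull of these three points. Hence (10) holds with $e_k=0$, and

$$\mathbb EV_F(y_k^t,x_k^t)=V_{\bar F}(y_k,x_k)\le\Delta/2.$$

The vector $t(\nabla f_i(y_k^t)-\nabla f_i(x))$ has norm at most $4K_1a$. By (7), (8) and (11), its root mean square is at most

$$\big(\mathbb E\,\mathsf d(y_k^t,x_k^t)^2\big)^{1/2}+\big(\mathbb E\,\mathsf d(x_k^t,z^\star)^2\big)^{1/2}+\mathsf d(z^\star,x)\le(3+\sqrt2)\sqrt{K_1\Delta}.$$

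The bias of $g_k$ is $(\hat g-\nabla F(x))/4$, of norm at most $\zeta=\Delta/(400a)$. Apply Lemma 3 to the centered noise, stopped at the first exit from $\{\Psi\le\Phi^\star+2\Delta\}$. Since $\|z^\star-v_j\|\le8a$, adding back the bias gives

$$\sum_{j<k}\langle\xi_j,z^\star-v_j\rangle\le16aN\zeta,\qquad\sum_{j<k}\|\xi_j\|^2\le4N^2\zeta^2$$

for every $k$ up to and including that exit. From $64\beta a^2\le m^2\Delta\le81\beta a^2$, we obtain

$$\frac{10\beta a^2}m+16aN\zeta+\frac{2mN^2\zeta^2}\beta\le(0.16+0.6+0.23)\,m\Delta\le m\Delta.$$

Now $\Psi(x)\le\Phi^\star+\Delta$, and $\Psi(z^\star)\le\Phi^\star+3\Delta/4$ by (11). Lemma 4 yields

$$\Psi(x_k)-\Phi^\star\le\frac{2m+3k/4}{m+k}\,\Delta.$$

This excludes an exit. For $k=15m$, the right side is less than $7\Delta/8$, and (11) finishes the proof. □

#### 3.1.3 Inexact proximal steps

The complete method runs in epochs. An epoch starts from $\bar x\in\mathcal C_0$ with $F(\bar x)-F^\star\le\Delta$, where $\varepsilon<\Delta\le\Delta_0$. For an integer $1\le M\le4\sqrt\kappa$, set

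$$\mathcal Q=\{x\in\mathcal C_0:\|x-\bar x\|^2\le2\Delta/\gamma\},\quad r=2\min\{R,\sqrt{2\Delta/\gamma}\},\quad\lambda=\frac{M^2\Delta}{r^2},\quad\eta^2=\frac{\lambda\Delta}{28M}.\tag{13}$$

The set $\mathcal Q$ contains $x^\star$ and has diameter at most $r$. Also $r^2/\Delta\le8/\gamma$ and $Lr^3/\Delta\le16\chi$.

If $n>G^2/(\gamma\varepsilon)$, let $\mathsf g(x)=\nabla f_i(x)$ for a uniform index $i$, and put $G_0=G$. Otherwise compute $\nabla F(\bar x)$, use the estimator $\mathsf g(x)=\nabla f_i(x)-\nabla f_i(\bar x)+\nabla F(\bar x)$ of [12], and put $G_0=0$. Let $\sigma^2=G_0^2+K_1\Delta$. In both cases, (7) and (8) give, for $x\in\mathcal Q$,

$$\operatorname{Var}\mathsf g(x)\le4\sigma^2+2\mathsf d(x,x^\star)^2,\qquad\|\mathsf g(x)-\nabla F(x)\|\le2(G_0+K_1r),\qquad\frac{\sigma^2r^2}{\Delta^2}\le8W.\tag{14}$$

Given $y\in\mathcal Q$, put $\psi_0=\iota_{\mathcal Q}+\frac\lambda2\|\cdot-y\|^2$ and $\Phi_0=F+\psi_0$. We need a point at which $\Phi_0$ has a small subgradient. Algorithm 2 guesses the length of the proximal step and converts a small gap into a small subgradient by recursive regularization [3].

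Let $\mu_j=2^j\lambda$, let $J\ge0$ be the least integer with $\mu_J\ge K$, and put $\eta_0=\eta/(12J+16)$. Write $\hat g(x)$ for the robust mean of $\lceil C\ell(1+\sigma^2/\eta_0^2)\rceil$ fresh copies of $\mathsf g(x)$. A *call* applies Algorithm 1 at the current point $x$, with $\hat g(x)$ and the current gap bound $\Delta'$. It then replaces $x$ by $x^+$ and $\Delta'$ by $7\Delta'/8$.

> **Algorithm 2** Sub-sampled proximal step
>
> For $a=\eta/\lambda,\ 2\eta/\lambda,\ 4\eta/\lambda,\dots$:
>
> 1. Let $i_0\ge0$ be the least integer for which $\Delta'=(8/7)^{i_0}\eta_0^2/(2\lambda)\ge\Delta_0$. Starting from $y$, make $i_0$ calls with the function $\psi_0+\iota_{\{\|z-y\|\le a\}}$ and radius $\min\{2a,\sqrt{2\Delta'/\lambda}\}$. Let $w_0$ be the result.
> 2. For $j=1,\dots,J$, set $\psi_j=\psi_{j-1}+\frac{\mu_{j-1}}2\|\cdot-w_{j-1}\|^2$ and $\Delta'=\eta_0^2/\mu_j$. Starting from $w_{j-1}$, make six calls with $\psi_j$ and radius $\sqrt{2\Delta'/\mu_j}$. Let $w_j$ be the result.
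> 3. Set $g=\hat g(w_J)$, $q=\arg\min_z\{\langle g,z\rangle+\psi_J(z)\}$ and $\nu=-g-\sum_{j<J}\mu_j(q-w_j)$.
> 4. If $\|\hat g(q)+\nu\|\le\eta/2$, return $q$.

**Lemma 7** (Accuracy and cost of Algorithm 2) *Suppose $\min\Phi_0\le F^\star+5\Delta$. With probability at least $1-O(\ell^2)e^{-\ell}$, Algorithm 2 returns $q\in\mathcal Q$ with $\operatorname{dist}(0,\partial\Phi_0(q))\le\eta$. On this event it uses $\tilde O(1)$ Hessian samples, $\tilde O(\bar m)$ batches and $\tilde O(\bar m+W/M)$ component gradients, where*

$$\bar m=1+\Big(\frac{L(\|q-y\|+\eta/\lambda)}\lambda\Big)^{1/3}+\sqrt{\omega/\lambda}.$$

*Proof* Let $z_j$ minimize $\Phi_j=F+\psi_j$, with value $\Phi_j^\star$. The function $\psi_j$ is $\mu_j$-strongly convex.

By (7), (8) and (14), the variance of $\mathsf g(x)$ is at most $24\sigma^2+4K_1(\Phi_0(x)-\Phi_0^\star)$. Since $K_1/\lambda\le\sigma^2/\eta^2\le\sigma^2/\eta_0^2$, Lemma 2 shows that each estimate satisfies

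$$\|\hat g(x)-\nabla F(x)\|\le\tfrac1{200}\max\Big\{\eta_0,\sqrt{\lambda(\Phi_0(x)-\Phi_0^\star)}\Big\}\tag{15}$$

with probability at least $1-e^{-\ell}$. We work on these events and on those of Lemma 6, and count them at the end.

*The test is reliable.* For every guess $a$, the optimality of $q$ gives $\nu\in\partial\psi_0(q)$. Put $\varrho=\|\nabla F(q)+\nu\|$. Strong convexity gives $\lambda(\Phi_0(q)-\Phi_0^\star)\le\varrho^2/2$. By (15), the tested norm differs from $\varrho$ by at most $\max\{\eta_0,\varrho\}/200$. Thus acceptance implies $\varrho\le\eta$, and $\varrho\le\eta/4$ implies acceptance.

*Every guess $a\ge\|z_0-y\|$ is accepted.* For such a guess, the ball in Step 1 does not change the minimizer. Each call there has $\eta_0\le\sqrt{2\lambda\Delta'}$ and radius at most $\sqrt{2\Delta'/\lambda}$. Therefore (15) supplies the accuracy required by Lemma 6, and $\Phi_0(w_0)-\Phi_0^\star\le\eta_0^2/(2\mu_0)$.

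Suppose that $\Phi_i(w_i)-\Phi_i^\star\le\eta_0^2/(2\mu_i)$ for all $i<j$. Since $\Phi_i\ge\Phi_{i-1}$, with equality at $w_{i-1}$,

$$\Phi_j(w_{j-1})-\Phi_j^\star\le\frac{\eta_0^2}{\mu_j},\qquad\Phi_j^\star\le\Phi_0^\star+\sum_{i=1}^j\frac{\eta_0^2}{\mu_i}.$$

Any $x$ with $\Phi_j(x)-\Phi_j^\star\le\eta_0^2/\mu_j$ consequently has $\Phi_0(x)-\Phi_0^\star\le\eta_0^2/\lambda$. At such a point, the error in (15) is at most $\eta_0/200$. All six calls have $\Delta'\ge\eta_0^2/(2\mu_j)$, so Lemma 6 applies to each. As $(7/8)^6<1/2$, the induction continues.

Strong convexity now gives $\|w_j-z_j\|\le\eta_0/\mu_j$ and $\|w_j-w_{j-1}\|\le3\eta_0/\mu_j$. The point $z_J$ minimizes $\langle\nabla F(z_J),\cdot\rangle+\psi_J$, so

$$\|q-z_J\|\le\|g-\nabla F(z_J)\|/\mu_J\le2\eta_0/\mu_J.$$

Summing a geometric series gives $\|q-w_j\|\le3\eta_0/\mu_j$ for all $j\le J$. Hence

$$\varrho\le\|\nabla F(q)-g\|+3J\eta_0\le(3J+4)\eta_0=\eta/4.$$

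*Cost.* The returned point satisfies $\|q-z_0\|\le\eta/\lambda$. Every guess tried therefore has $a\le2(\|q-y\|+\eta/\lambda)\le4r$. Since $r\lambda/\eta=\sqrt{28}M^{3/2}$, there are $O(\ell)$ guesses. Each makes $i_0+6J=O(\ell)$ calls, which gives the stated probability.

The radius $a'$ of any call satisfies $a'\le2a$ and $a'^2/\Delta'\le2/\lambda$. So (12) is $O(\bar m)$, and our choice of $\ell$ ensures $\ell\ge\ln(eN)$. The gradient count follows from $K_1/\lambda\le\sigma^2/\eta^2\le224W/M$. □

#### 3.1.4 The complete method

The outer loop is a stochastic proximal extragradient method in the sense of [16]. As in [13], its regularization is fixed in advance, and the variable inner costs are bounded in total.

> **Algorithm 3** Accelerated fully sub-sampled Newton method
>
> Set $\bar x=x^{(0)}$ and $\Delta=\Delta_0$. If $D\le\sqrt\kappa$, set $M=\lceil\chi^2/D^6\rceil$. Otherwise set $M=\lceil\sqrt{8\kappa}\rceil$.
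>
> While $\Delta>\varepsilon$:
>
> 1. Form (13) and the estimator $\mathsf g$.
> 2. From $x_0=\bar x$, run $7M$ steps of (9) with $f=F$, $h=\iota_{\mathcal Q}$, $m=M$ and $P=\lambda I$. If $D\le\sqrt\kappa$, obtain $q_k=x_{k+1}$ from Algorithm 2 at $y_k$. Otherwise use the explicit form. For $g_k$, average $\lceil C\ell^3W/M\rceil$ fresh copies of $\mathsf g(q_k)$.
> 3. Set $\bar x=x_{7M}$ and halve $\Delta$.

**Theorem 1** (Global convergence of Algorithm 3) *Assume (5) and (6), and let $b,s\ge1$. With probability at least $1-\delta$, Algorithm 3 returns $\bar x\in\mathcal C$ with $F(\bar x)-F^\star\le\varepsilon$, using $\tilde O(W)$ component gradients in total and*

$$\tilde O\big(W/b+\min\{\sqrt\kappa,D\}\big)$$

*iterations of a $(b,s)$-method. The hidden factors are fixed powers of $\ell$.*

*Proof* There are $O(\ell)$ epochs, so it suffices to analyze one. First let $D\le\sqrt\kappa$. Since $\chi^2\le D^7$, we have $M\le1+D$.

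*Progress.* Suppose $F(x_k)-F^\star\le4\Delta$. Since $\|x_k-y_k\|\le r/M$, the proximal objective at $y_k$ has minimum at most $F^\star+9\Delta/2$. Lemma 7 applies, and strong convexity gives

$$F(q_k)\le F^\star+9\Delta/2+\eta^2/(2\lambda)\le F^\star+5\Delta.$$

By (14), the variance of $\mathsf g(q_k)$ is $O(\sigma^2)$. The small subgradient at $q_k$ also gives

$$\begin{aligned}\langle\nabla F(q_k),u_k-q_k\rangle&\ge\lambda\langle y_k-q_k,u_k-q_k\rangle-\eta\|u_k-q_k\|\\&\ge\frac\lambda2\|q_k-y_k\|^2-\frac\lambda2\|u_k-y_k\|^2-\frac{\eta^2}{2\lambda}.\end{aligned}$$

Thus (10) holds with $e_k=\eta^2/(2\lambda)-\frac\lambda2\|q_k-y_k\|^2$.

Apply Lemma 3 with $N=7M$ and $\zeta=\Delta/(10r)$, stopping at the first exit from $\{F\le F^\star+4\Delta\}$ or the first failure of Lemma 7. Its sample condition follows from (14).

Now use Lemma 4 with $z=x^\star$. The noise contributes at most $(7/10+49/200)M\Delta\le M\Delta$. The initial gap, the initial distance and the terms $\eta^2/(2\lambda)$ each contribute at most $M\Delta$. Consequently,

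$$(M+k)(F(x_k)-F^\star)+\frac{M\lambda}2\sum_{j<k}\|q_j-y_j\|^2\le4M\Delta.\tag{16}$$

This excludes an exit and gives $F(x_{7M})-F^\star\le\Delta/2$.

*Cost.* By (16), $\sum_k(\|q_k-y_k\|+\eta/\lambda)^2=O(\Delta/\lambda)=O(r^2/M^2)$. Hölder's inequality bounds the quantities from Lemma 7 by

$$\sum_k\bar m_k=O\Big(M+M^{-1/6}\Big(\frac{Lr^3}\Delta\Big)^{1/3}+\sqrt{\frac{\omega r^2}\Delta}\Big)=O\big(M+M^{-1/6}\chi^{1/3}+D\big)=O(D).$$

The epoch therefore uses $\tilde O(D)$ batches and $\tilde O(D+W)=\tilde O(W)$ component gradients. This includes $\nabla F(\bar x)$, which is computed only when $n\le W$. The gradients take $\tilde O(D+W/b)$ iterations.

The $\tilde O(M)$ Hessian samples take

$$\tilde O\Big(M+\frac{M\kappa_1}{sD^2}\Big)=\tilde O\Big(D+\frac{\kappa_1}{sD^2}+\frac{\chi^2\kappa_1}{sD^8}\Big)=\tilde O(D)$$

iterations, because $D^3\ge\kappa_1/s$ and $D^9\ge\chi^2\kappa_1/s$.

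*The case $D>\sqrt\kappa$.* Here $\lambda\ge K$, so (10) holds with $e_k=0$. By (7), $\mathsf d(y_k,x_k)^2\le K_1\lambda r^2/M^2=K_1\Delta$. The variance at $y_k$ is thus $O(\sigma^2)$ while $F(x_k)\le F^\star+4\Delta$. The same application of Lemmas 3 and 4 halves the gap, using $O(\sqrt\kappa)$ batches and $\tilde O(W)$ gradients.

In either case, the total failure probability is $O(\ell^3\sqrt\kappa)e^{-\ell}\le\delta$. □

### 3.2 Local convergence

Near the solution, the unit step (4) suffices. The following argument combines the error recursion of [21] with the Hessian norm of [25]. We include it to cover solutions on the boundary and all iterations at once.

Fix a rate $\rho\in(0,1)$. Put

$$\theta=\rho/10,\qquad c_k=\theta\gamma^{3/2}\rho^k/L,\qquad\ell_k=\ln(4(k+1)^2/\delta).$$

At step $k$, use confidence $\ell_k$ and form $H(x_k)$ as in Lemma 1 with $\omega=0$. Let $g_k$ be the robust mean of $\lceil C\ell_k\theta^{-2}(\kappa_1+G^2/(\gamma c_k^2))\rceil$ sampled gradients, or the exact gradient if that is cheaper.

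**Theorem 2** (R-linear convergence of the unit step) *Assume (5) and (6), and let $H_\star=\nabla^2F(x^\star)$. If $x_0\in\mathcal C$ and $F(x_0)-F^\star\le c_0^2/4$, then with probability at least $1-\delta$, the iterates (4) satisfy $\|x_k-x^\star\|_{H_\star}\le c_k$ for all $k\ge0$.*

*Proof* Within distance $\theta\gamma/L$ of $x^\star$, the Hessian lies between $(1-\theta)H_\star$ and $(1+\theta)H_\star$. Strong convexity places $x_0$ in this ball, and (8) gives the claim for $k=0$.

Suppose the claim holds at $k$. By (7), a sampled gradient has variance $O(G^2+K_1c_k^2)$. Except with probability $2e^{-\ell_k}$, Lemmas 1 and 2 give

$$(1-3\theta)H_\star\preceq H(x_k)\preceq(1+3\theta)H_\star,\qquad\|g_k-\nabla F(x_k)\|\le\theta\sqrt\gamma\,c_k.$$

Let $\bar H$ be the mean of $\nabla^2F$ on $[x^\star,x_k]$. Adding the optimality conditions for $x_{k+1}$ and $x^\star$ yields

$$\|x_{k+1}-x^\star\|_{H(x_k)}^2\le\big\langle(H(x_k)-\bar H)(x_k-x^\star)+\nabla F(x_k)-g_k,\ x_{k+1}-x^\star\big\rangle.$$

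Hence $\|x_{k+1}-x^\star\|_{H_\star}\le5\theta c_k/(1-3\theta)\le c_{k+1}$. Finally, $\sum_k2e^{-\ell_k}\le\delta$. □

### 3.3 Putting it all together

**Theorem 3** (Global convergence with a problem-independent local rate) *Assume (5) and (6), and fix $\rho\in(0,1)$. Run Algorithm 3 with $\varepsilon=c_0^2/4$, $s=\lceil\kappa_1\rceil$ and $b=\lceil W\rceil$, and then switch to the steps of Sect. 3.2. With probability at least $1-2\delta$, the switch occurs after*

$$k_0=\tilde O\big(\min\{\sqrt\kappa,\ 1+\chi^{2/7}\}\big)$$

*iterations, and the iterates satisfy $\|x^{(k)}-x^\star\|\le(\gamma/L)\rho^{k-k_0}$ for every $k\ge k_0$. Each iteration uses $\tilde O(\kappa_1/\rho^2)$ Hessians. The first $k_0$ iterations together use*

$$\tilde O\big(\kappa_1+\min\{n,\ G^2L^2/(\rho^2\gamma^4)\}\big)$$

*component gradients.*

*Proof* For $s\ge\kappa_1$, we have $D=O(1+\chi^{2/7})$. Apply Theorems 1 and 2, and use $H_\star\succeq\gamma I$. □

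For the rate $1/2$, the prescription in [21, Theorem 14] is $\tilde O(4^k\kappa_1G^2L^2/\gamma^4)$ gradients in iteration $k$ alone, with $k$ counted from the start. Theorem 3 postpones all geometric growth until the local phase. It also reduces the transition time from $\kappa\kappa_1$ to at most $\sqrt\kappa$, and the Hessian sample from $\kappa_1^2$ to $\kappa_1$, up to logarithms.

### 3.4 Optimality of the computational complexities

We first show that a product of random rotations cannot be followed faster than one factor per round, even with many parallel queries. This is an analogue of pointer chasing [19].

**Lemma 8** (Products of random rotations) *Let $m\ge2$, and let $O_2,\dots,O_m$ be independent Haar orthogonal $d\times d$ matrices. Put $w_1=e_1$ and $w_j=O_jw_{j-1}$. A procedure runs for at most $m-2$ adaptive rounds. For each $j$, it requests at most $Q$ products of vectors with $O_j$ or $O_j^T$ in total, where $1\le Q<d$. It then outputs a unit vector $u$. We have*

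$$\mathbb E|\langle u,w_m\rangle|\le m\sqrt{Q/(d-Q)}.$$

*Proof* Fix the procedure's own randomness and pad it to $m-2$ rounds. After round $t$, also disclose all of $O_{t+1}$.

Each answer fixes one matrix on at most one further direction. By the invariance of Haar measure and induction on the answers, the following holds given the information after round $t$. The matrices $O_j$ with $j\ge t+2$ are independent. Each is known on a subspace $E_j^t$ of dimension at most $Q$, and is a uniformly random isometry from $(E_j^t)^\perp$ onto $(O_jE_j^t)^\perp$.

Put $E_{m+1}^{m-1}=\operatorname{span}(u)$. Let $\beta_t$ be the norm of the projection of $w_{t+1}$ onto $E_{t+2}^t$, so that $\beta_0=0$.

Given the information after round $t\le m-2$, the vector $w_{t+2}$ is a sum of two parts. One is known and has norm $\beta_t$. The other is uniform on a sphere of radius at most one in a subspace of dimension at least $d-Q$. The subspace $E_{t+3}^{t+1}$ is conditionally independent of $O_{t+2}$, because the requests of the next round are already determined. Hence

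$$\mathbb E\beta_{t+1}\le\mathbb E\beta_t+\sqrt{Q/(d-Q)}.$$

Sum these inequalities and use $\beta_{m-1}=|\langle u,w_m\rangle|$. □

We arrange such products in blocks, following the block idea of [27]. Scalar links between the blocks keep later blocks inactive. Flat regions hide them from random queries, as in [24].

**Lemma 9** (A hard objective) *Let $k,m,Q\ge1$ be integers, and put $m'=\max\{1,m-1\}$. There is a random smooth $F$, in dimension polynomial in $k,m,Q$, such that*

$$m^{-1}I\preceq\nabla^2F\preceq Ck^2mI,\qquad\operatorname{Lip}(\nabla^2F)\le Ck^3m^{3/2},\qquad\|x^\star\|^2\le km,$$

*and the following holds. Suppose a procedure queries values and gradients at fewer than $Q$ points in $T<km'/2$ rounds. It also receives Hessians in a fixed set of rounds, of size at most $k/2$ if $m\ge2$. Then its output satisfies $F(x)-F^\star\ge k$ with probability at least $9/10$. If $k=1$ and $m\ge2$, then $F$ can be taken quadratic.*

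*Proof* *Construction.* Write $x=(x_1,\dots,x_k)$ with $x_a\in\mathbb R^{d'}$. For each $a$, independently take a Haar isometry $U_a:\mathbb R^{md}\to\mathbb R^{d'}$, and matrices $O_{a,j}$ with vectors $w_{a,j}$ as in Lemma 8. Write $U_a^Tx_a=(z_{a,1},\dots,z_{a,m})$, and set

$$\mathrm{in}_a=\langle e_1,z_{a,1}\rangle,\qquad\mathrm{out}_a=\langle w_{a,m},z_{a,m}\rangle,\qquad\mathrm{out}_0=1,$$

$$\Gamma_a=16k\,|\mathrm{out}_{a-1}-\mathrm{in}_a|,\qquad\Lambda_a=16k\sqrt m\Big(\sum_{j=2}^m\|z_{a,j}-O_{a,j}z_{a,j-1}\|^2\Big)^{1/2}.$$

Let $\phi$ be the convolution of $(t-2)_+$ with a smooth even probability density supported on $[-1,1]$. It is convex, vanishes for $t\le1$, and satisfies $\phi(t)\ge t-2$ and $0\le\phi'\le1$. Put $\varsigma=1/(4km)$ and $\nu(x)=\varsigma\sqrt{1+\|x\|^2}$. Define

$$F_a(x)=\frac{\|x\|^2}m+\sum_{c\le a}\big[\phi(\Gamma_c-\nu)+\phi(\Lambda_c-\nu)\big],\qquad F=F_k.$$

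*Regularity.* Each of the $2k$ terms has the form $\phi(\|Ax+v\|-\nu(x))$. It vanishes near every point with $\|Ax+v\|\le1$, so it is smooth. Since $\nabla^2\nu\preceq\varsigma I$, its Hessian is at least $-\varsigma I$. Thus $\nabla^2F\succeq m^{-1}I$.

By the chain rule, the $j$th derivative of a term along a unit vector $u$ is $O(\|Au\|^j+\varsigma)$ for $j=2,3$. The sum of $\|Au\|^2$ over all terms is $O(k^2m)$. This gives both upper bounds, using polarization for the third derivative.

At the point with $x_a=U_a(w_{a,1},\dots,w_{a,m})$, all $2k$ terms vanish and $F=k$. Hence $F^\star\le k$ and $\|x^\star\|^2\le km$.

*Information.* Divide the rounds into consecutive phases. A phase ends after $m'$ rounds or after a Hessian round, whichever comes first. Fewer than $k$ phases are completed in $T$ rounds. Treat the output as a query in round $T+1$, which therefore belongs to a phase numbered at most $k$.

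Consider the modified run in which phase $a$ is answered using $F_a$. Put $\varsigma'=\varsigma/(32k\sqrt m)$. We claim that, with probability at least $9/10$, every query $x$ in every phase $a$ satisfies

$$|\mathrm{out}_a(x)|\le\varsigma'\|x\|,\qquad\|U_c^Tx_c\|\le\varsigma'\|x\|\quad(c>a).\tag{17}$$

We may assume $x\ne0$. For $c>a$, the query is independent of $U_c$, so $\mathbb E[\|U_c^Tx_c\|/\|x\|]\le\sqrt{md/d'}$. If $m=1$, this also holds for $c=a$, because a phase has one round.

If $m\ge2$, condition on $U_a$ and on all earlier blocks. At most $m-2$ rounds of phase $a$ precede the query, and none is a Hessian round. Each query in those rounds can be answered from the products $O_{a,j}z_{a,j-1}$ and $O_{a,j}^Tz_{a,j}$. Lemma 8 gives

$$\mathbb E\big[|\mathrm{out}_a(x)|/\|x\|\big]\le m\sqrt{2Q/(d-2Q)}.$$

Markov's inequality and a union bound prove the claim for polynomially large $d$ and $d'$.

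Under (17), $\Gamma_c,\Lambda_c\le\nu$ for all $c>a$. Therefore $F=F_a$ near each query, and the modified run coincides with the true run. In particular, the output has $|\mathrm{out}_k|\le\varsigma'\|x\|$.

*The gap.* If $\|x\|^2\ge2km$, then $F(x)\ge2k$. Otherwise $\nu(x)\le1$ and $|\mathrm{out}_k|\le1/2$. We have

$$|\langle w_{a,j},z_{a,j}\rangle-\langle w_{a,j-1},z_{a,j-1}\rangle|\le\|z_{a,j}-O_{a,j}z_{a,j-1}\|.$$

Telescoping and the Cauchy–Schwarz inequality give $\sum_a(\Gamma_a+\Lambda_a)\ge16k(1-\mathrm{out}_k)\ge8k$. Hence $F(x)\ge8k-6k=2k$ in this case too.

*The quadratic case.* On $\mathbb R^{md}$, take

$$F(z)=\frac{\|z\|^2}m+8m\Big(\|z_1-e_1\|^2+\sum_{j=2}^m\|z_j-O_jz_{j-1}\|^2\Big).$$

The curvature bounds hold, $F^\star\le1$ and $\|x^\star\|^2\le m$. There are no Hessian rounds, and $T\le m-2$. By Lemma 8, for large $d$ the output satisfies $|\langle w_m,z_m\rangle|\le\|z\|/\sqrt{8m}$ with probability at least $9/10$. Then either $\|z\|^2\ge2m$, or $F(z)\ge8(1-\langle w_m,z_m\rangle)^2\ge2$. In both cases $F(z)\ge2$. □

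**Theorem 4** (Lower bound) *There is an absolute constant $c>0$ with the following property. Fix the constants in (5) and (6), and let $n\ge\kappa_1$, $1\le s\le b$ and $\varepsilon\le c\gamma R^2$. Suppose that a $(b,s)$-method, on every unconstrained problem with these constants, reaches $F(x)-F^\star\le\varepsilon$ in $T$ iterations with probability at least $3/4$. Then*

$$T\ge c\big(W/b+\min\{\sqrt\kappa,D\}\big).$$

*The hard problems have dimension polynomial in $b$ and $\kappa$.*

*Proof* Take $x^{(0)}=0$. We prove three bounds, of which the first two use standard sampling arguments.

*(a) Rare components.* Choose a uniformly random set $\mathcal I$ of $\lceil n/\kappa_1\rceil$ indices and a random sign $\vartheta$. On $\mathbb R$, put $f_i(x)=\frac{n\gamma}{2|\mathcal I|}(x-\vartheta R)^2$ for $i\in\mathcal I$, and $f_i=0$ otherwise.

The run in which all answers are zero touches $\mathcal I$ with probability at most $4bT/\kappa_1$. No output is accurate for both signs. So the success probability is at most $1/2+4bT/\kappa_1$. This gives $T\ge\kappa_1/(16b)$, and in particular $T\ge1$.

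*(b) Gradient noise.* Let $n'=\lfloor\min\{n,G^2/(1600\gamma\varepsilon)\}\rfloor$. If $n'<50$, part (a) already gives $T=\Omega(W/b)$. Otherwise, form $n'$ disjoint groups of $\lfloor n/n'\rfloor$ indices and give each group an independent random sign. Put

$$f_i(x)=\gamma x^2/2-A\vartheta_ix,\qquad A=20\sqrt{\gamma\varepsilon n'},$$

where $\vartheta_i$ is the sign of the group containing $i$, or zero if there is none. Then $|\nabla f_i(x^\star)|\le2A\le G$ and $\mathbb E|x^\star|^2\le400\varepsilon/\gamma$. For small $c$, the problem satisfies (6) with probability at least $9/10$.

Hessians carry no information here. If $bT\le n'/2$, at least $n'/2$ signs remain unseen. Given the answers, the possible values of $x^\star$ are at least $A/(\gamma n')$ apart, and each has probability at most $\sqrt{2/n'}$. Success requires an output within $\sqrt{2\varepsilon/\gamma}$ of $x^\star$. It therefore has probability at most $\sqrt{2/n'}+1/5\le2/5$, which is less than $\frac34\cdot\frac9{10}$. Thus $bT>n'/2$, and together with (a) this gives $T=\Omega(W/b)$.

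*(c) Curvature.* Take $F$ from Lemma 9 with $Q=2bkm+1$, and rescale it to

$$\tilde F(x)=\frac{\gamma R^2}k\,F\Big(\frac{\sqrt{km}}R\,x\Big).$$

This function is $\gamma$-strongly convex, and its minimizer has norm at most $R$. A gap of $k$ for $F$ becomes a gap of $\gamma R^2>\varepsilon$.

If $m=1$, let $\mathcal I$ contain all indices. Otherwise let it contain $\lceil n/(20ms)\rceil$ of them. Put $f_i=n\tilde F/|\mathcal I|$ for $i\in\mathcal I$, and $f_i=0$ otherwise. All component gradients vanish at the solution.

Set $\kappa'=\kappa/C$, $\chi'=\chi/C$ and $\varkappa=\kappa_1/(Cs)$. The problem satisfies (5) provided that

$$k^2m^2\le\kappa',\qquad k^{7/2}m^3\le\chi',\qquad k^2m^3\le\varkappa.\tag{18}$$

The second condition is unnecessary for the quadratic instance, and the third is unnecessary for $m=1$.

Suppose $T<km'/2$. If $m\ge2$, then $n\ge\kappa_1\ge20ms$, so $|\mathcal I|/n\le1/(10ms)$. The expected number of iterations that sample a Hessian from $\mathcal I$ is at most $k/20$. With probability at least $9/10$, there are at most $k/2$ such iterations.

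Condition on the sampled Hessian indices and the method's randomness, which are independent of $F$. Lemma 9 shows that the method fails with probability at least $4/5$ overall. For $m=1$, the lemma applies directly. We conclude that $T\ge km'/2\ge km/4$.

It remains to choose $(k,m)$. Among the real pairs

$$\big(\chi'^{2/7},\,1\big),\qquad\big(1,\,\varkappa^{1/3}\big),\qquad\big((\chi'/\varkappa)^{2/3},\ \varkappa^{7/9}\chi'^{-4/9}\big),$$

take one with the largest product, using the quadratic instance for the second. The third pair has product $\chi'^{2/9}\varkappa^{1/9}$ and satisfies the last two conditions of (18) with equality. When its product is the largest, both of its entries are at least one.

If the largest product or $\sqrt{\kappa'}$ is less than two, the bound $T\ge1$ suffices. Otherwise decrease the entries, keeping them at least one, until their product is the smaller of these two numbers. Rounding down loses at most a factor of four and preserves the required conditions. Hence $T=\Omega(\min\{\sqrt\kappa,D\})$. □

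Part (c) holds for every $b$, including $b=n$. So the iteration count that Algorithm 3 achieves with $b=\lceil W/\min\{\sqrt\kappa,D\}\rceil$ cannot be improved by exact gradients, apart from logarithmic factors.

## 4 Conclusions and further thoughts

Formula (3) separates the roles of the two samples. The gradient sample matters only through the total work $W$. The Hessian sample interacts with the variation of the curvature through the term $\chi^{2/9}(\kappa_1/s)^{1/9}$, which is the largest term of $D$ when $1\le\kappa_1/s\le\chi\le(\kappa_1/s)^{7/4}$.

The terms of the lower bound that involve $s$ rely on two features of the setting of [21]: Hessian indices are sampled uniformly, and only $F$ has a Lipschitz Hessian. We make no optimality claim for adaptively selected Hessians, for components with Lipschitz Hessians, or for $n<\kappa_1$.

Algorithm 3 needs the problem constants, solves convex quadratic subproblems over convex sets exactly, and has logarithmic factors that we have not optimized. Finding a parameter-free version and bounding the arithmetic cost of inexact subproblem solves are natural next steps.
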